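# The optimal sample complexity of convex tensor completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random entries the best convex regularizer needs in order to complete a tensor of low CP rank exactly. Consider an order-$d$ tensor of side $N$ and rank $r\le N/\log^3N$, with random factors of coherence $\mu$ whose energy lies mostly in bounded entries. We show that a norm interpolating between the atomic M-norm and the nuclear norm recovers it from
$$N\big(r+\sqrt r\,\mu^{(d-2)/2}+\mu^{(d-1)/2}\big)$$
entries, up to logarithms and for arbitrary weights. For incoherent factors this is the number of CP parameters. Conversely, every convex regularizer needs $N(r+\mu^{(d-1)/2})$ entries, up to logarithms. The bounds match throughout for $d=3$, and outside one intermediate range of $\mu$ for $d\ge4$.

The second term of the lower bound is a cost of convexity. There are well-conditioned tensors with incoherent subspaces that can be recovered from about $rN$ entries, while every convex regularizer needs $r^{(d-1)/2}N$. For rank-one tensors of growing order the cost is exponential unless the tensor is a multiple of a sign tensor, and we determine the exact base of the exponential.

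## 1 Introduction

An $N\times\cdots\times N$ tensor of order $d$ and CP rank $r$ has about $rdN$ parameters. Tensor completion aims to reconstruct it from a comparable number of entries. For incoherent matrices, nuclear norm minimization does this exactly, with only a logarithmic overhead [2, 8, 16, 20]. For tensors, published exact guarantees for convex programs require at least $N^{3/2}$ entries [15, 21, 22].

Ghadermarzy, Plan and Yılmaz [6] obtained linear dependence on $N$ for approximate recovery. Their regularizer is the M-norm, whose atoms are the rank-one sign tensors. For bounded rank-$r$ tensors and $m$ samples, they bound the mean squared error by $O(r^{3(d-1)/2}\sqrt{dN/m})$. They leave open the dependence on the rank, exact recovery, and the comparison with the nuclear norm. Behind these questions lies a more basic one: what can convex regularization achieve at all?

We study the program
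$$\text{minimize } f(X)\quad\text{subject to}\quad X(\omega)=T(\omega)\ \text{ for all }\omega\in\Omega, \tag{1}$$
where $\Omega$ is the set of observed positions. The regularizer $f$ may be any convex function with values in $\mathbb R\cup\{+\infty\}$, chosen before the data are seen. We say that $f$ *recovers* $T$ if $T$ is the unique minimizer. Our contributions are as follows.

- We prove exact recovery from $rN$ entries, up to logarithms, for ranks almost as large as $N$. The regularizer depends on neither the rank nor the weights.
- We find an obstruction that applies to every convex $f$. It shows that our dependence on coherence is optimal for $d=3$, and for $d\ge4$ outside one intermediate range.
- We separate convex regularization from other methods unconditionally. The gap is polynomial in $r$ at fixed order $d\ge4$, and exponential in the order at rank one.

These are statements about sample size. We do not claim that our convex program can be solved in polynomial time.

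### 1.1 Notation and basics

Inner products are normalized. For vectors, $\langle x,y\rangle=N^{-1}\sum_i x(i)y(i)$, and for tensors, $\langle X,Y\rangle=N^{-d}\sum_\omega X(\omega)Y(\omega)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are normalized in the same way. We write $|\gamma|$ for the ordinary Euclidean norm on $\mathbb R^r$. For an $N\times r$ factor matrix $A$, put $A^*=A^{\mathsf T}/N$ and $\|A\|=\|A^*A\|^{1/2}$.

The symbol $\circ$ denotes the outer product. The spectral norm $\|Y\|_\sigma$ is the maximum of $\langle Y,x^1\circ\cdots\circ x^d\rangle$ over vectors with $\|x^j\|_2=1$. The tensor $e_\omega$ is the indicator of the position $\omega\in[N]^d$.

The *slice* $(j,i)$ is the set $\{\omega:\omega_j=i\}$. A *relabeling* of a tensor permutes the slices of each mode and changes the signs of some of them. Relabeling preserves rank, coherence and conditioning.

The set $\Omega$ consists of $m$ independent uniform draws from $[N]^d$. We put $L=\log N$ and $s=\sqrt\mu$. Except in Theorems 5 and 7, the order $d\ge3$ is fixed, $N$ is sufficiently large in terms of $d$, and the constants $C,c>0$ depend only on $d$.

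### 1.2 Simplified bounds on the sample complexity

Let $\eta=\eta(d)\in(0,1/4]$ be the constant fixed in Lemma 8. For $\mu,K\ge1$, call $v\in\mathbb R^N$ *$(\mu,K)$-admissible* if
$$\|v\|_2=1,\qquad \|v\|_\infty\le\sqrt\mu,\qquad \|v\,\mathbf 1_{\{|v|>K\}}\|_2\le\eta/2 .$$
Fix admissible vectors $v_a^j$ for $a\in[r]$ and $j\in[d]$. In the *random factor model*, the $u_a^j$ are independent, uniformly random signed permutations of the $v_a^j$, and
$$T=\sum_{a=1}^r\lambda_aX_a,\qquad X_a=u_a^1\circ\cdots\circ u_a^d,\qquad\lambda_a\ge0. \tag{2}$$

Every unit vector with $\|v\|_\infty\le\sqrt\mu$ is admissible with $K=\sqrt\mu$. Gaussian factors are covered, with $\mu=CL$ and $K=C$, by conditioning on their sorted magnitudes. The $M_\mu$-norm below is defined in Section 3.

**Theorem 1.** *Let $r,\mu\le N/L^3$.*

*(a) Suppose that*
$$m\ge CK^{2d}N\big(r+\sqrt r\,\mu^{(d-2)/2}+\mu^{(d-1)/2}\big)L^{3d+4}.$$
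*For any $(\mu,K)$-admissible vectors, the factors have the following property with probability at least $1-1/N$. For all weights $\lambda_a\ge0$, the $M_\mu$-norm recovers each relabeling of $T$ with probability at least $1-1/N$ over $\Omega$.*

*(b) Suppose that $\mu\ge4$, $K\ge2$ and*
$$m\le N\big(r+\mu^{(d-1)/2}\big)/L^{3d}.$$
*Then the conclusion of (a) fails for every convex function, even one that depends on $N,r,\mu,K$ and $m$.*

For bounded $K$, the optimal sample complexity at order three is therefore $N(r+\mu)$, up to logarithms. At higher orders it is $N(r+\mu^{(d-1)/2})$, except possibly when $r^{1/(d-2)}<\mu<r$.

### 1.3 Organization

Section 2 reviews related work, and Section 3 introduces the norm. Section 4 gives a deterministic form of the upper bound, which Section 5 compares with earlier results. Section 6 states the lower bounds. All proofs are in Section 7, and the standard inequalities they use are in the appendix.

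## 2 Related work

**Convex completion.** Yuan and Zhang studied the tensor nuclear norm [21] and then an incoherent nuclear norm [22]. The idea of imposing incoherence on the atoms appears in [22] and, in the form of sign atoms, in [6]. Barak and Moitra [1] used sum-of-squares relaxations of a norm with incoherent atoms, and gave evidence of a computational barrier at $N^{3/2}$ entries. Potechin and Steurer [15] proved exact recovery by sum-of-squares. Harris and Zhu [10] extended the approach of [6] to deterministic sampling.

**Other decoders.** Hamaguchi and Tanigawa [9] showed that $O(N\log N)$ random entries determine a generic tensor of fixed rank and order. Rank-one tensors without zero entries can be completed by linear algebra; see Gomez-Leos and López [7].

**Limits of convexity.** Mu et al. [12] and Oymak et al. [13] proved lower bounds for combinations of prescribed norms. Celentano and Montanari [3] found barriers for convex penalties in Gaussian regression. Traonmilin, Gribonval and Vaiter [18] studied the choice of an optimal convex regularizer. Passing from an arbitrary regularizer to a convex hull, as we do in Theorem 5, is a familiar step in the theory of atomic norms [4, 18].

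**Techniques.** Dual certificates for CP decompositions were constructed in [11, 17]. We use Gross's golfing scheme [8] with entrywise control, as in Recht [16]. The level-set method for sparse random arrays goes back to Kahn and Szemerédi [5].

## 3 The $M_\mu$-norm

For $1\le\mu\le N$, define the set of atoms
$$\mathcal A_\mu=\{x^1\circ\cdots\circ x^d:\ \|x^j\|_2=1,\ \|x^j\|_\infty\le\sqrt\mu\ \text{ for all } j\}.$$
This set is compact and symmetric, and it spans the space of tensors. The $M_\mu$-norm is its atomic norm:
$$\|X\|_{M_\mu}=\min\Big\{\sum_k\gamma_k:\ X=\sum_k\gamma_kA_k,\ \gamma_k>0,\ A_k\in\mathcal A_\mu\Big\}.$$
For $\mu=1$ it is the M-norm of [6]. For $\mu=N$ it is a multiple of the nuclear norm. We use the usual dual criterion.

**Lemma 2.** *Let $X_1,\dots,X_r\in\mathcal A_\mu$ have linearly independent restrictions to $\Omega$. Suppose a tensor $W$ supported on $\Omega$ satisfies $\langle W,X_a\rangle=1$ for all $a$, and $\langle W,X\rangle<1$ for every other atom $X$. Then the $M_\mu$-norm recovers $\sum_a\lambda_aX_a$ for all $\lambda_a\ge0$, and this is its only optimal decomposition into distinct atoms.*

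## 4 Exact completion with the $M_\mu$-norm

### 4.1 Assumptions on the factors

Let $U^j$ be the matrix with columns $u_a^j$, now regarded as fixed. We make two assumptions.

- **(A1)** $\|u_a^j\|_2=1$ and $\|u_a^j\|_\infty\le\sqrt\mu$.
- **(A2)** There are matrices $B^j$, with columns $b_a^j$, such that $(U^j)^*B^j=I$ and $\|B^j-U^j\|\le\eta$.

The columns of $B^j$ need not lie in the span of $U^j$. They can therefore have small entries even when the factors have spikes. This freedom gives the sharp power of $\mu$.

Write $b_a^\circ=b_a^1\circ\cdots\circ b_a^d$, and let $b_a[j\to h]$ be the same product with its $j$th factor replaced by $h$. Define
$$Z=\sum_{a=1}^r\Big(\sum_{j=1}^d b_a[j\to u_a^j]-(d-1)\,b_a^\circ\Big) \tag{3}$$
and the parameters
$$\beta=\max_{a,j}\|b_a^j\|_\infty,\qquad w=\|Z\|_\infty,\qquad \kappa=\max_{j,\omega}\sum_a\prod_{l\ne j}|u_a^l(\omega_l)|.$$

### 4.2 Recovery guarantee

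**Theorem 3.** *Assume (A1) and (A2). If*
$$m\ge CNL^{2d+2}\Big(\beta^{2d}r+\big(\beta^d+w/\sqrt N\big)\kappa+w^2+w\mu^{(d-2)/2}\Big),$$
*then the hypotheses of Lemma 2 hold with probability at least $1-1/N$.*

For orthonormal factors one can take $B^j=U^j$, so that $Z=\sum_aX_a$. If $\mu=O(1)$ and $\|\sum_aX_a\|_\infty=O(\sqrt r)$, then $O(rNL^{2d+2})$ entries suffice. These two conditions are the tensor versions of those in [2].

**Lemma 4.** *Consider the random factor model with $r,\mu\le N/L^3$. With probability at least $1-1/N$, assumptions (A1) and (A2) hold with*
$$\beta\le CK\sqrt L,\qquad \kappa\le C(r+s^{d-1}L),\qquad w\le CK^dL^{d/2+1}\sqrt{r+\mu},$$
*and $\sum_a u_a^j(i)^2\le C(r+\mu L)$ for all $i,j$.*

## 5 Comparison to past results

The table lists sufficient sample sizes at fixed order and bounded coherence, omitting logarithms. The assumptions on the tensor differ between rows.

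| Method | Tensors | Guarantee | Entries |
|---|---|---|---|
| M-norm [6] | bounded, CP rank $r$ | mean squared error $\varepsilon$ | $r^{3(d-1)}N/\varepsilon^2$ |
| Incoherent nuclear norm [22] | multilinear rank $r$ | exact | $r^{(d-1)/2}N^{3/2}+r^{d-1}N$ |
| Sum-of-squares [15] | $d=3$, orthogonal factors | exact, polynomial time | $rN^{3/2}$ |
| Theorems 1 and 3 | random or nearly orthonormal factors | exact | $rN$ |

A guarantee that covers an open set of tensors of multilinear rank $r$ needs at least $r^d$ entries, by a count of parameters. Theorem 1 goes below this once $r$ exceeds $N^{1/(d-1)}$ by a polylogarithmic factor. It therefore uses CP structure that a bound in terms of multilinear rank cannot see.

## 6 Lower bounds for all convex regularizers

A regularizer built around one particular tensor recovers it trivially. We exclude this by asking for success on all relabelings of the tensor. Let $m_{\rm cvx}(T)$ be the least $m$ for which some convex $f$ recovers each relabeling of $T$ with probability at least $1/2$. Apart from this requirement, $f$ may depend on $T$ in any way.

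**Theorem 5.** *Let $d\ge2$ and $T\ne0$, and let $f$ be convex. Let $T'$ maximize $f$ among the relabelings of $T$. Then $f$ fails to recover $T'$ from any nonempty $\Omega$ such that*
$$\sum_{\omega\in\Omega:\ \omega_j=i}|T'(\omega)|<\frac{\|T\|_\infty}{2d}\qquad\text{for every slice }(j,i). \tag{4}$$

If $f$ is invariant under relabeling, one can take $T'=T$. The theorem also covers lifted convex programs in which the data enter only through the constraints of (1), because minimizing out auxiliary variables preserves convexity.

For the first application, let $v$ have one entry equal to $\sqrt\mu$ and all others equal to $\tau=\sqrt{(N-\mu)/(N-1)}$. The *spiked model* is (2) with every $v_a^j=v$ and every $\lambda_a=1$. When $\mu\le N/L^3$, the vector $v$ is $(\mu,1)$-admissible.

**Theorem 6.** *Consider the spiked model with $r\le\mu$ and $L^5\le\mu\le N/L^3$.*

*(a) With probability $1-o(1)$,*
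$$m_{\rm cvx}(T)\ge cN\mu^{(d-1)/2}/\sqrt L.$$

*(b) Suppose in addition that $\mu=rL^2$. Then $m_{\rm cvx}(T)\ge r^{(d-1)/2}N$ with probability $1-o(1)$. However, a procedure that is equivariant under relabeling recovers $T$ with probability $1-o(1)$ from $CrNL^{3d+4}$ entries.*

The tensors in (b) satisfy the customary assumptions. By Lemma 4, their factor matrices have bounded condition numbers and span subspaces of coherence $O(L^3)$. Their weights are all equal.

For the second application, fix $N$ and let the order grow.

**Theorem 7.** *Fix $u\in\mathbb R^N$ with no zero entry, where $N\ge2$. Let $\theta=\|u\|_\infty/\|u\|_1$, and let $T_d=u\circ\cdots\circ u$ have order $d\ge2$. There is a constant $C_u$ such that*
$$\frac{\theta^d}{4d}\le m_{\rm cvx}(T_d)\le C_ud^3\theta^d .$$
*In contrast, Gaussian elimination recovers each relabeling of $T_d$ with probability at least $1/2$ once $m\ge3dN\log(N+1)$.*

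Since $\|u\|_1$ is the average of $|u(i)|$, we have $\theta=1$ exactly when $u$ is a multiple of a sign vector. Among these tensors, only the multiples of the atoms chosen in [6] can be recovered by a convex regularizer from subexponentially many entries.

## 7 Proofs

### 7.1 Proof of Lemma 2

Suppose $X=\sum_k\gamma_kA_k$ agrees with $T=\sum_a\lambda_aX_a$ on $\Omega$, where the $A_k$ are atoms, $\gamma_k>0$ and $\sum_k\gamma_k\le\sum_a\lambda_a$. Then
$$\sum_a\lambda_a=\langle W,T\rangle=\langle W,X\rangle\le\sum_k\gamma_k .$$
Equality must hold, so each $A_k$ is one of the $X_a$. Linear independence on $\Omega$ identifies the coefficients. ∎

### 7.2 Proof of Theorem 3

We show that $Z$ is a certificate when every entry is observed, and then transfer it to the sample.

#### Preliminary identities

By (A2), $\|(U^j)^*U^j-I\|\le\eta\|U^j\|$. Hence
$$\|U^j\|\le1+\eta,\qquad\|B^j\|\le2,\qquad\|(U^j)^*U^j-I\|\le2\eta. \tag{5}$$
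Also $r\le N$ and $\beta\ge1$. For matrices $A^j$ with columns $A^j_a$, and nonempty $J\subseteq[d]$,
$$\Big\|\sum_aA_a^1\circ\cdots\circ A_a^d\Big\|_\sigma\le\prod_j\|A^j\|,\qquad
\Big\|\sum_a\gamma_a\mathop{\circ}_{j\in J}A_a^j\Big\|_2\le|\gamma|\prod_{j\in J}\|A^j\|. \tag{6}$$
The first inequality is Cauchy–Schwarz. The second follows by applying $\bigotimes_{j\in J}A^j$ to a diagonal tensor.

For a tensor $Y$, define $\partial_a^jY\in\mathbb R^N$ by
$$\langle\partial_a^jY,h\rangle=\langle Y,u_a^1\circ\cdots\circ h\circ\cdots\circ u_a^d\rangle,$$
with $h$ in position $j$. Write $Y\equiv Y'$ if $\partial_a^jY=\partial_a^jY'$ for all $a,j$.

Suppose vectors $h_a^j$ satisfy $\langle h_a^j,u_a^j\rangle=\gamma_a$ for every $j$. Then
$$S=\sum_a\Big(\sum_l b_a[l\to h_a^l]-(d-1)\gamma_ab_a^\circ\Big)\quad\text{satisfies}\quad\partial_a^jS=h_a^j. \tag{7}$$
Indeed, since $d\ge3$, there is always a mode outside $\{j,l\}$. Biorthogonality in that mode removes every summand with index other than $a$. What remains is $h_a^j+(d-1)\gamma_ab_a^j-(d-1)\gamma_ab_a^j$.

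In particular, $\partial_a^jZ=u_a^j$. Define $\mathcal PY$ by (7) with $h_a^j=\partial_a^jY$ and $\gamma_a=\langle Y,X_a\rangle$. Then $\mathcal P$ is linear and $\mathcal PY\equiv Y$.

#### The fully observed certificate

Let $X=x^1\circ\cdots\circ x^d$ be an atom. For each $a$, write $x^j=t_a^ju_a^j+y_a^j$ with $y_a^j\perp u_a^j$. Then $|t_a^j|\le1$ and $\|y_a^j\|_\infty\le2s$. Expanding gives
$$X=\sum_{J\subseteq[d]}\Big(\prod_{j\notin J}t_a^j\Big)X_{a,J}, \tag{8}$$
where $X_{a,J}$ has factor $y_a^j$ for $j\in J$ and factor $u_a^j$ otherwise. Put
$$\rho(X)=\min_a\max_j\|y_a^j\|_2 .$$
This vanishes only if $X=\pm X_a$ for some $a$.

**Lemma 8.** *If $\eta=\eta(d)$ is small enough, then $|\langle Z,X\rangle|\le1-\rho(X)^2/12$ for every atom $X$.*

*Proof.* Write $Z=Z'-Z''$, where $Z'=\sum_ab_a^\circ$ and $Z''=\sum_{a,j}b_a[j\to b_a^j-u_a^j]$. By (5) and (6),
$$\|Z''\|_\sigma\le C\eta,\qquad\Big\|Z'-\sum_aX_a\Big\|_\sigma\le C\eta,\qquad\|Z\|_\sigma\le C .$$
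The constants in this proof do not depend on $\eta$.

Let $\rho=\rho(X)$. For every $a$, the product $p_a=\prod_j|t_a^j|$ is at most $\sqrt{1-\rho^2}$. The arithmetic–geometric mean inequality and $d\ge3$ give
$$p_a=p_a^{2/d}p_a^{1-2/d}\le(1-\rho^2/6)\,\frac1d\sum_j(t_a^j)^2 .$$
Since $\sum_a(t_a^j)^2\le(1+\eta)^2$, we obtain
$$|\langle Z,X\rangle|\le1-\rho^2/6+C\eta. \tag{9}$$

For small $\rho$ we instead use (8), at an index $a$ that attains $\rho$.

- The term $J=\emptyset$ contributes at most $p_a\le1-\rho^2/2$.
- Terms with $|J|=1$ vanish, because $\partial_a^jZ=u_a^j\perp y_a^j$.
- If $|J|=2$, biorthogonality in a mode outside $J$ gives $\langle Z',X_{a,J}\rangle=\prod_{j\in J}\langle b_a^j-u_a^j,y_a^j\rangle$. Together with the bound on $Z''$, this shows $|\langle Z,X_{a,J}\rangle|\le C\eta\rho^2$.
- Terms with $|J|\ge3$ contribute at most $C\rho^3$.

Thus
$$|\langle Z,X\rangle|\le1-\rho^2/2+C(\eta+\rho)\rho^2. \tag{10}$$
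Let $C$ serve in both (9) and (10). Choose $\rho_0\le1$ with $C\rho_0\le1/8$, and then $\eta$ with $C\eta\le\rho_0^2/12$. Apply (10) when $\rho\le\rho_0$ and (9) otherwise. ∎

#### One batch of samples

Let $\|Y\|_\diamond$ be the supremum of $\rho^{-2}|\langle Y,y^1\circ\cdots\circ y^d\rangle|$ over the following choices:

- an index $a\in[r]$, a set $J\subseteq[d]$ with $|J|\ge2$, and $\rho\in(0,1]$;
- vectors with $y^j=u_a^j$ for $j\notin J$, and $\|y^j\|_2\le\rho$, $\|y^j\|_\infty\le2s$ for $j\in J$.

This is a seminorm, and $\|Y\|_\diamond\le\|Y\|_\sigma\le\|Y\|_\infty$. If $E\equiv0$, the terms of (8) with $|J|\le1$ are orthogonal to $E$. Therefore
$$|\langle E,X\rangle|\le2^d\|E\|_\diamond\,\rho(X)^2\qquad\text{for all }X\in\mathcal A_\mu. \tag{11}$$

For $n=qN$ independent uniform positions $\omega^1,\dots,\omega^n$, define
$$\mathcal RY=\frac{N^d}{n}\sum_{t=1}^nY(\omega^t)e_{\omega^t}.$$
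Then $\langle\mathcal RY,X\rangle=n^{-1}\sum_tY(\omega^t)X(\omega^t)$.

**Lemma 9.** *Fix $Y$ with $\|Y\|_\infty\le1$, and let $D=\mathcal RY-Y$. With probability at least $1-N^{-d-3}$,*
$$\|\mathcal PD\|_\infty\le C\beta^d\Big(\sqrt{\frac{rL}q}+\frac{\kappa L}q\Big), \tag{12}$$
$$\|\mathcal PD\|_\sigma\le C\Big(\sqrt{\frac Lq}+\frac{\kappa L}{q\sqrt N}\Big), \tag{13}$$
$$\|D\|_\diamond\le C\Big(\frac{L^{d+1/2}}{\sqrt q}+\frac{s^{d-2}L^3}q\Big). \tag{14}$$

*Proof.* Let $g^j(\omega)\in\mathbb R^r$ have coordinates $g_a^j(\omega)=\prod_{l\ne j}u_a^l(\omega_l)$. It does not depend on $\omega_j$, and $\sum_a|g_a^j(\omega)|\le\kappa$. For uniform $\omega$, we have $\mathbb E|g^j|^2=r$, and (6) gives $\|\mathbb E\,g^j(g^j)^{\mathsf T}\|\le C$.

*Proof of (12).* Fix $\omega$. We have $(\mathcal PD)(\omega)=\langle D,Q\rangle$, where
$$Q(\omega')=\sum_jN\mathbf 1_{\{\omega'_j=\omega_j\}}\sum_a g_a^j(\omega')\prod_{l\ne j}b_a^l(\omega_l)-(d-1)\sum_ab_a^\circ(\omega)X_a(\omega').$$
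By (6), $\|Q\|_2^2\le C\beta^{2d}rN$. Since $s\le\sqrt N$, also $\|Q\|_\infty\le C\beta^d\kappa N$. Bernstein's inequality and a union bound over $\omega$ prove (12).

*Proof of (13).* Let $D^j$ be the matrix with columns $\partial_a^jD$. Since $|\langle D,X_a\rangle|\le\|D^1\|$, inequality (6) gives $\|\mathcal PD\|_\sigma\le C\max_j\|D^j\|$.

The quantity $\|D^j\|$ is the ordinary spectral norm of the centered sum of the matrices
$$\frac{\sqrt N}{n}\,Y(\omega^t)\,e_{\omega^t_j}\,g^j(\omega^t)^{\mathsf T},$$
where $e_i$ is a standard basis vector of $\mathbb R^N$. Each has spectral norm at most $\kappa/(q\sqrt N)$. The two matrix variances of the sum are at most $r/(qN)\le1/q$ and $C/q$. Matrix Bernstein proves (13).

*Proof of (14).* We first treat vectors with entries in $\{0,\pm1\}$. Fix $a$, a set $J$ of size $p\ge2$, and nonzero vectors $z^j\in\{0,\pm1\}^N$ for $j\in J$. Order $J=\{j_1,\dots,j_p\}$ so that their support sizes satisfy $k_1\le\cdots\le k_p$. Let $F$ be the outer product with factors $z^j$ on $J$ and $u_a^j$ elsewhere. We claim that, simultaneously for all these choices,
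$$|\langle D,F\rangle|\le C\sqrt{\frac Lq}\prod_{j\in J}\|z^j\|_2+C\,\frac{s^{d-p}L}{q}\,\|z^{j_{p-1}}\|_2\,\|z^{j_p}\|_2 . \tag{15}$$

The variance of $YF$ is at most $\prod_{j\in J}\|z^j\|_2^2$. By symmetrization, it therefore suffices to prove this bound for $n^{-1}\sum_t\epsilon_tY(\omega^t)F(\omega^t)$, where the $\epsilon_t$ are independent signs.

To bound the sum of squares, omit the vector with the largest support:
$$\sum_tY(\omega^t)^2F(\omega^t)^2\le V:=\sum_t\prod_{i<p}z^{j_i}(\omega^t_{j_i})^2\prod_{l\notin J}u_a^l(\omega_l^t)^2 .$$
The summands of $V$ lie in $[0,s^{2(d-p)}]$ and have mean $\prod_{i<p}(k_i/N)$.

For a given set of modes, at most $N^{2dk}$ tuples of such vectors have largest support size $k$. There are at most $CN$ choices for $a$ and the ordered modes. Since $V$ does not involve $z^{j_p}$, Chernoff's bound and a union bound give, for all choices,
$$V\le2n\prod_{i<p}\frac{k_i}N+Cs^{2(d-p)}k_{p-1}L .$$
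Conditionally on the positions, Hoeffding's inequality and the same count give, for all choices,
$$\Big|\sum_t\epsilon_tY(\omega^t)F(\omega^t)\Big|\le C\sqrt{k_pLV}.$$
Each failure probability can be made smaller than any fixed power of $1/N$ by increasing $C$. Divide by $n$ and use $\|z^{j_i}\|_2^2=k_i/N$ to obtain (15).

Now let $\|y\|_2\le\rho$ and $\|y\|_\infty\le2s$. Expanding the magnitudes of the entries in binary gives $y=\sum_hh\,z_h$. Here $h$ runs over the powers of two for which $z_h\in\{0,\pm1\}^N$ is nonzero. These satisfy $h\le\min(2s,\rho\sqrt N)$ and $h\|z_h\|_2\le\min(h,\rho)$. Consequently
$$\sum_hh\le4s,\qquad\sum_hh\|z_h\|_2\le CL\rho .$$
Expand each $y^j$ with $j\in J$ in this way, and sum (15). In the second term, bound the pair with the largest supports by the sum over all pairs. The total is at most
$$C\sqrt{L/q}\,(L\rho)^p+C\,\frac{s^{d-p}L}{q}\,(L\rho)^2s^{p-2}.$$
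As $2\le p\le d$ and $\rho\le1$, this proves (14). ∎

#### Assembling the certificate

Split the sample into $\ell=\lceil4d\log_2N\rceil$ batches of equal size, discarding any remainder. Let $\mathcal R_1,\dots,\mathcal R_\ell$ be their sampling operators. By the hypothesis on $m$, the right side of (12) is at most $1/2$. The right sides of (13) and (14) add up to at most $2^{-d}/(100w)$.

For any starting tensor $Y_0$, define
$$D_k=(\mathcal R_k-I)Y_{k-1},\qquad Y_k=-\mathcal PD_k,\qquad
\mathcal GY_0=\sum_{k=1}^\ell\mathcal R_kY_{k-1},\qquad\mathcal HY_0=Y_\ell .$$
The maps $\mathcal G$ and $\mathcal H$ are linear, and $\mathcal GY_0$ is supported on $\Omega$. Since $\mathcal PD_k\equiv D_k$, we have $\mathcal R_kY_{k-1}\equiv Y_{k-1}-Y_k$. Summing over $k$ gives
$$\mathcal GY_0\equiv(I-\mathcal H)Y_0. \tag{16}$$

The tensor $Y_{k-1}$ is independent of batch $k$. We may thus apply Lemma 9 at every step, for $Y_0=Z$ and for each $Y_0=e_\omega$. All these applications succeed with probability at least $1-1/N$, and then $\|Y_k\|_\infty\le2^{-k}\|Y_0\|_\infty$ for each of these starting tensors.

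The basis tensors, together with the trivial bound $\|\mathcal R_kY\|_\infty\le N^d\|Y\|_\infty$, give
$$\|\mathcal H\|_{\infty\to\infty}\le N^d2^{-\ell}\le N^{-3d},\qquad\|\mathcal G\|_{\infty\to\infty}\le2N^{2d}.$$
In particular $I-\mathcal H$ is invertible. By (16), every tensor $Y$ is equivalent to the tensor $\mathcal G(I-\mathcal H)^{-1}Y$, which is supported on $\Omega$. Taking $Y=b_a^\circ$ gives tensors supported on $\Omega$ that are biorthogonal to $X_1,\dots,X_r$. Hence the restrictions of the $X_a$ to $\Omega$ are linearly independent.

Set $W=\mathcal G(I-\mathcal H)^{-1}Z$. Then $W\equiv Z$, so $\langle W,X_a\rangle=1$. Since $w\le N^{d/2}\|Z\|_\sigma\le CN^{d/2}$,
$$\|W-\mathcal GZ\|_\infty\le4N^{-d}w\le CN^{-d/2}.$$
For the sequence started at $Z$, we have $\mathcal GZ-Z=\sum_{k\le\ell}D_k-\sum_{k<\ell}\mathcal PD_k$. Therefore
$$\|W-Z\|_\diamond\le\sum_{k=1}^\ell2^{1-k}\,\frac{2^{-d}}{100}+CN^{-d/2}\le\frac{2^{-d}}{24}.$$
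Lemma 8 and (11) now give $|\langle W,X\rangle|\le1-\rho(X)^2/24$ for every atom. Thus $\langle W,X\rangle<1$ unless $X$ is one of the $X_a$. ∎

### 7.3 Proof of Lemma 4

Assumption (A1) holds by construction. Each estimate below fails with probability at most $N^{-2}$, including its union bound.

For fixed $i,j$, the variables $u_a^j(i)^2$ are independent, have mean one, and are at most $\mu$. Chernoff's bound gives
$$\sum_au_a^j(i)^2\le R:=C(r+\mu L)\le CN/L^2 .$$
Similarly, the summands defining $\kappa$ are independent, have mean at most one, and are at most $s^{d-1}$. This proves the bound on $\kappa$. Both events depend only on the magnitudes of the entries. Condition on these magnitudes, so that the signs are independent and uniform.

*Construction of $B^j$.* Fix a mode and omit its index. Put
$$\tilde b_a=\frac{u_a\mathbf 1_{\{|u_a|\le K\}}}{\|u_a\mathbf 1_{\{|u_a|\le K\}}\|_2^2}.$$
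Then $\langle\tilde b_a,u_a\rangle=1$, and admissibility gives $\|\tilde b_a-u_a\|_2^2\le\eta^2/2$. Entrywise, $|\tilde b_a|\le2\min(K,|u_a|)$ and $|\tilde b_a-u_a|\le|u_a|$.

Let $A$ and $A'$ each be one of $U$, $\tilde B$ and $\tilde B-U$. The matrix $A^*A'$ is a sum of $N$ independent matrices, one for each row. Its expectation is its diagonal part, which does not depend on the signs. The summands have norm at most $4R/N$, and the matrix variances are at most $16R/N$. By matrix Bernstein, the off-diagonal part has norm at most $C\sqrt{RL/N}=o(1)$.

It follows that $G=U^*\tilde B$ satisfies $\|G-I\|=o(1)$, and that $\|\tilde B-U\|\le\eta/\sqrt2+o(1)$. Hence $B=\tilde BG^{-1}$ satisfies (A2).

*The bound on $\beta$.* Let $x,\tilde x\in\mathbb R^r$ be row $i$ of $U$ and of $\tilde B$. Put $G_i=G-x\tilde x^{\mathsf T}/N$. On the events above, $\|G_i^{-1}\|\le2$. By the Sherman–Morrison formula, row $i$ of $B$ equals
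$$\frac{\tilde x^{\mathsf T}G_i^{-1}}{1+\tilde x^{\mathsf T}G_i^{-1}x/N}.$$
The denominator is $1+O(R/N)$. The matrix $G_i$ is independent of the signs in row $i$. Conditionally on any $G_i$ with $\|G_i^{-1}\|\le2$, Hoeffding's inequality bounds each coordinate of the numerator by $CK\sqrt L$.

*The bound on $w$.* Replacing $u_a^1$ by $-u_a^1$ replaces $b_a^1$ by $-b_a^1$ and leaves the other columns unchanged. This preserves the law of the factors and the bounds already obtained. It changes the sign of only the $a$th summand in (3). We may therefore insert independent signs in front of those summands.

At any position, the squares of the summands add up to at most $C\beta^{2d}R$. Hoeffding's inequality gives $w\le C\beta^d\sqrt{RL}$, which implies the stated bound. ∎

### 7.4 Proof of Theorem 5

Rename $T'$ as $T$, and let $\mathcal K$ be the convex hull of its relabelings. By convexity, $f\le f(T)$ on $\mathcal K$. It suffices to find another point of $\mathcal K$ that agrees with $T$ on $\Omega$.

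Choose $\omega^*$ with $|T(\omega^*)|=P:=\|T\|_\infty$. By (4), $\omega^*\notin\Omega$. For $\omega\in\Omega$, let $S(\omega)$ be the union of the at most $2d$ slices through $\omega$ or $\omega^*$. Define
$$H_\omega^\pm=\pm Pe_\omega-T\,\mathbf 1_{S(\omega)} .$$

We claim that $T+H_\omega^\pm\in\mathcal K$. Apply the following random relabeling.

1. In each mode $j$, exchange the slices $\omega_j$ and $\omega_j^*$. This moves the entry $T(\omega^*)$ to $\omega$.
2. Multiply the slices $(j,\omega_j)$ by signs $\epsilon_j$ that are uniform subject to $T(\omega^*)\prod_j\epsilon_j=\pm P$.
3. Multiply each slice $(j,\omega_j^*)$ with $\omega_j^*\ne\omega_j$ by an independent uniform sign.

Entries outside $S(\omega)$ do not change, and the entry at $\omega$ becomes $\pm P$. Every other entry in $S(\omega)$ receives a sign from step 3, or the product of a nonempty proper subset of the $\epsilon_j$. In both cases its mean is zero. The expectation of the relabeled tensor is thus $T+H_\omega^\pm$, which proves the claim.

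Next let $W\in\mathbb R^\Omega$ be nonzero. Choose $\omega$ maximizing $|W(\omega)|$, and let $\pm$ be the sign of $W(\omega)$. By (4),
$$\sum_{\omega'\in\Omega}W(\omega')H_\omega^\pm(\omega')\ge|W(\omega)|\Big(P-\sum_{\omega'\in\Omega\cap S(\omega)}|T(\omega')|\Big)>0 .$$
So no hyperplane strictly separates the origin from the restrictions of the $H_\omega^\pm$ to $\Omega$. Some convex combination $H$ of these tensors therefore vanishes on $\Omega$.

We have $T+H\in\mathcal K$. Moreover $H\ne0$, since every $H_\omega^\pm$ equals $-T(\omega^*)$ at $\omega^*$. ∎

Under uniform sampling, the probability of (4) is the same for every relabeling. In the applications it is enough to estimate it for $T$ itself.

### 7.5 Proof of Theorem 6

**(a)** Work on the event of Lemma 4. Since $r\le\mu$, the squares of the entries in each row of each $U^j$ add up to at most $C\mu L$. Each row therefore contains at most $CL$ spikes. By (6), the average of $|T|$ over any slice is at most $Cs\sqrt L$.

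Call the position where all $d$ spikes of $X_a$ meet its *peak*. The $r$ peaks are distinct with probability at least $1-r^2/N^d$.

At a given position, the components with no spike there contribute at most $r\le s^{d-1}$ in total. At most $CL$ components have a spike there, and each contributes at most $s^{d-1}$ unless the position is its peak. Since $s\ge L^{5/2}$, we conclude that
$$|T(\omega)|\le CLs^{d-1}\ \text{ away from the peaks},\qquad\|T\|_\infty\ge s^d/2 .$$

Let $m\le cNs^{d-1}/\sqrt L$. The probability of sampling a peak is at most
$$mr/N^d\le\mu^{(d+1)/2}/N^{d-1}\le L^{-6}.$$
By Chernoff's bound, with probability at least $1-1/N$, the absolute values of the other sampled entries in every slice add up to at most
$$C\,\frac mN\,s\sqrt L+CL^2s^{d-1}<\frac{s^d}{4d},$$
provided $c$ is small. Thus (4) holds with probability $1-o(1)$, and Theorem 5 applies.

**(b)** The lower bound follows from (a). The procedure uses three independent batches of samples. Call a slice *marked* if the corresponding row of the factor matrix contains a spike. Each mode has at most $r$ marked slices. Condition on the locations of the spikes.

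*Finding the marked slices.* By Hoeffding's inequality, with high probability, the components with no spike at $\omega$ contribute at most $C\sqrt{rL}=o(s)$ to $T(\omega)$, for all $\omega$. On an unmarked slice, therefore, at most a fraction $dr/N=o(1)$ of the entries exceed $s/2$ in magnitude.

Now consider a position on a marked slice whose other coordinates are unmarked. The spiked components contribute $s\tau^{d-1}$ times a nonempty sum of independent signs. This sum is nonzero with probability at least $1/2$.

Changing the signs in one row of another mode affects at most a fraction $1/N$ of the slice. The bounded differences inequality then shows that, with high probability, at least a third of the entries of every marked slice exceed $s/2$ in magnitude. With $CNL$ samples, comparing the observed fraction with $1/6$ identifies all marked slices with high probability.

*Recovering a subtensor.* Choose $N-r$ unmarked indices at random in each mode. Up to scale, the resulting subtensor has independent random sign factors. With high probability, at least half of the second batch falls in it. Apply Lemma 4, Theorem 3 and Lemma 2 with $\mu=K=1$. They recover the subtensor and its rank-one terms from $CrNL^{3d+4}$ entries.

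*Recovering the remaining rows.* Fix a missing row of $U^j$. Use those samples of the third batch on its slice whose other coordinates belong to the subtensor. They give linear equations for the $r$ entries of the row.

Up to a common scale, the coefficient vectors are independent and lie in $\{\pm1\}^r$. Their second moment matrix is a Hadamard product of Gram matrices with unit diagonal. By (5) and the Schur product theorem, its eigenvalues lie in $[1/2,3/2]$. Matrix Bernstein shows that $CrL$ equations have full rank, with high probability for all rows at once. A batch of $CrNL$ samples supplies them.

The sign ambiguity in factoring the recovered terms does not affect the reconstructed tensor. ∎

### 7.6 Proof of Theorem 1

**(a)** Insert the estimates of Lemma 4 into Theorem 3. They give $w/\sqrt N\le CK^dL^{d/2}$, and $\mu\le\mu^{(d-1)/2}$ because $d\ge3$. The expression in parentheses in Theorem 3 is therefore at most
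$$CK^{2d}L^{d+2}\big(r+\sqrt r\,\mu^{(d-2)/2}+\mu^{(d-1)/2}\big).$$
Apply Lemma 2. The norm and the sampling distribution are invariant under relabeling, so every relabeling is recovered with the same probability.

**(b)** First suppose $m<rN$. Draw all factor entries independently and uniformly from $[-2,-1]\cup[1,2]$. After normalization these factors are $(4,2)$-admissible, so the resulting law is a mixture of the models in (a).

Condition on $\Omega$ and on the factors in modes $2,\dots,d$. Almost surely, $T$ is an injective linear function of the first factor matrix, which has a density on $\mathbb R^{rN}$. The observations are a linear function of that matrix with a nontrivial kernel. A decoder can succeed on at most one point of each fiber, so its success probability is zero.

Otherwise $rN\le m$. The assumed bound on $m$ then forces $\mu\ge L^5$ and $m\le2N\mu^{(d-1)/2}/L^{3d}$. Use the spiked vectors with $\lambda_1=1$ and all other weights zero, and apply Theorem 6(a) with rank one. Because (4) is a strict inequality, sufficiently small positive weights work as well. ∎

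### 7.7 Proof of Theorem 7

Normalize so that $\|u\|_\infty=1$, and write $T=T_d$. Then $\|T\|_\infty=1$ and $\|T\|_1=\theta^{-d}$.

*Lower bound.* If $m<\theta^d/(4d)$, Markov's inequality shows that $\sum_{\omega\in\Omega}|T(\omega)|<1/(2d)$ with probability greater than $1/2$. Apply Theorem 5.

*Upper bound.* Let $f$ be zero on the convex hull $\mathcal K$ of the relabelings of $T$, and $+\infty$ elsewhere. By invariance, it suffices to recover $T$. Put $g=\operatorname{sign}(u)+u/d$ and $G=g\circ\cdots\circ g$, so that $\|G\|_\infty\le e$.

There is $c_u>0$ such that every signed permutation $x\ne\pm u$ of $u$ satisfies $|\langle u,x\rangle|\le\|u\|_2^2-c_u$. Also $|\langle\operatorname{sign}(u),x\rangle|\le\|u\|_1$. Hence $|\langle g,x\rangle|\le\langle g,u\rangle-c_u/d$.

A relabeling $X\ne T$ either equals $-T$ or has such a factor. Since $\langle g,u\rangle\ge1/\theta$, after decreasing $c_u$ if necessary we get
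$$\langle G,T-X\rangle\ge c_u\theta^{-d}/d .$$
The random variable $G(\omega)(T-X)(\omega)$ is bounded by $2e$ and has second moment at most $4e^2\theta^{-d}$. By Bernstein's inequality, its sum over the $m$ draws is nonpositive with probability at most $2\exp(-c'_um\theta^{-d}/d^2)$.

There are at most $(2^NN!)^d$ relabelings. For $m\ge C_ud^3\theta^d$, all these sums are therefore positive with probability at least $1/2$. A linear function of the observed entries then has $T$ as its unique maximizer on $\mathcal K$. Hence $T$ is the only feasible point of $\mathcal K$.

*Gaussian elimination.* Let $\chi_\omega\in\{0,1\}^{dN}$ indicate the slices through $\omega$. Over any field, these vectors span a space of dimension $dN-d+1$. The sign of $T(\omega)$ is given by an $\mathbb F_2$-linear function of $\chi_\omega$, and $\log|T(\omega)|$ by a real linear function. Real rank is at least $\mathbb F_2$-rank, so it suffices that the sampled vectors span this space over $\mathbb F_2$.

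If they do not, some nonconstant rank-one sign tensor equals $1$ on $\Omega$. Write it as $\pm x^1\circ\cdots\circ x^d$, with at most $N/2$ negative entries in each factor. Let $k\ge1$ be the largest number of negative entries in a factor. At least a fraction $k/N$ of the entries of this tensor equal $-1$, and there are at most $2(N+1)^{dk}$ such tensors. The failure probability is thus at most
$$\sum_{k\ge1}2(N+1)^{dk}e^{-mk/N},$$
which is below $1/2$ when $m\ge3dN\log(N+1)$. ∎

## 8 Future directions and open problems

- For $d\ge4$ and $r^{1/(d-2)}<\mu<r$, our bounds do not match. We have not shown that the term $N\sqrt r\,\mu^{(d-2)/2}$ is necessary. The logarithmic factors are not optimized.
- The upper bound requires nearly orthonormal factors and exact observations. We do not treat ranks above $N$, strongly correlated factors, or optimal error bounds under noise.
- Our argument avoids the question in [6] of how large the M-norm of an arbitrary bounded rank-$r$ tensor can be. It does not settle that question.
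- Theorem 6(b) escapes the lower bound by selecting slices from the data before solving a convex program. It would be useful to know how far regularizers chosen from the data can go.

## References

1. B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
2. E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
3. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
4. V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
5. J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC*, 1989.
6. N. Ghadermarzy, Y. Plan and Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965, 2017.
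7. A. Gomez-Leos and O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss–Jordan. Preprint, 2024.
8. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.
9. H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. Preprint, 2024.
10. K. D. Harris and Y. Zhu. Deterministic tensor completion with hypergraph expanders. arXiv:1910.10692, 2019.
11. Q. Li, A. Prater, L. Shen and G. Tang. Overcomplete tensor decomposition via convex optimization. *IEEE CAMSAP*, 2015.
12. C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.
13. S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 2015.
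14. D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.
15. A. Potechin and D. Steurer. Exact tensor completion with sum-of-squares. *COLT*, 2017.
16. B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 2011.
17. G. Tang and P. Shah. Guaranteed tensor decomposition: a moment approach. *ICML*, 2015.
18. Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Inf. Inference*, 2024.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
21. M. Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. *Found. Comput. Math.*, 2016.
22. M. Yuan and C.-H. Zhang. Incoherent tensor norms and their applications in higher order tensor completion. *IEEE Trans. Inform. Theory*, 2017.

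## Appendix: Probability inequalities

Throughout, $x>0$, and matrix norms are ordinary spectral norms.

**Bernstein** [19]. Let $A_t$ be independent centered $n_1\times n_2$ matrices of norm at most $M$. Suppose $\sum_t\mathbb EA_tA_t^{\mathsf T}$ and $\sum_t\mathbb EA_t^{\mathsf T}A_t$ have norm at most $V$. Then
$$\mathbb P\Big(\Big\|\sum_tA_t\Big\|>\sqrt{2Vx}+Mx\Big)\le(n_1+n_2)e^{-x}.$$

**Chernoff.** If $S$ is a sum of independent variables in $[0,M]$, then $\mathbb P(S>2\mathbb ES+Mx)\le e^{-x}$.

**Hoeffding.** For independent uniform signs $\epsilon_t$ and real numbers $a_t$,
$$\mathbb P\Big(\Big|\sum_t\epsilon_ta_t\Big|>\Big(2x\sum_ta_t^2\Big)^{1/2}\Big)\le2e^{-x}.$$

**Bounded differences.** Suppose changing the $t$th independent argument of a function $F$ changes its value by at most $a_t$. Then $\mathbb P(|F-\mathbb EF|>x)\le2\exp(-2x^2/\sum_ta_t^2)$.

**Symmetrization** [14, Section II.3]. Let $\omega^1,\dots,\omega^n$ be independent and identically distributed. For each $F$ in a finite class, let $\delta_F>0$ satisfy $\operatorname{Var}F\le n\delta_F^2/8$. Then
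$$\mathbb P\Big(\exists F:\Big|\frac1n\sum_tF(\omega^t)-\mathbb EF\Big|>\delta_F\Big)\le4\,\mathbb P\Big(\exists F:\Big|\frac1n\sum_t\epsilon_tF(\omega^t)\Big|>\frac{\delta_F}4\Big).$$
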